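# Symmetries and Unobservable Directions in Sigma-Point and Moment-Matching Filters for Navigation and SLAM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Extended Kalman Filter (EKF) may gain information about a global frame that no sensor measures. Brossard, Barrau and Bonnabel proved that an EKF whose error is compatible with the symmetry group keeps the group directions unobservable. We extend their theorem to filters based on fully symmetric integration rules, from the Unscented Kalman Filter (UKF) to exact moment matching. Each type of rule has its own compatibility condition. With a suitable covariance square root the condition is sufficient. For free, proper, non-transitive actions and analytic data it is also locally necessary.

For such actions we then ask for a stronger property: the information on the frame should never increase, for any invariant system. A UKF achieves this whenever a compatible error exists. A rule of degree five can achieve it only if the Lie algebra carries a certain bilinear product, whatever the error (under a tail condition for exact Gaussian integration). Conversely, given this product, exact moment matching achieves it on $\mathbb R^m\times G$ when the group $G$ is simply connected. The product exists for the group of planar SLAM, but not for that of 3D SLAM.

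## 1 Introduction

In Simultaneous Localization And Mapping (SLAM), and in navigation with relative sensors only, the global frame is unobservable. The linearized model of a standard EKF does not share this property, which makes the filter overconfident [2, 3].

Brossard, Barrau and Bonnabel [1] gave a general remedy. Let the system be invariant under a group action $\phi_\alpha$, and build the EKF on an error $\eta(x,\hat x)$. If the image of $\partial_\alpha\eta(\phi_\alpha(x),x)$ at the identity is a fixed subspace $\mathcal C$, then $\mathcal C$ lies in the kernel of the filter's observability matrix. They name the UKF as future work.

We prove three results that extend and strengthen this theorem.

1. **More filters, and a converse** (Theorem 1). With a square root adapted to $\mathcal C$, the conclusion holds for the UKF if the error straightens the orbit of the estimate. It holds for every fully symmetric rule if the error straightens all orbits. For free, proper, non-transitive actions and analytic data, these conditions are locally necessary.

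2. **A stronger conclusion** (Theorem 2). The kernel property does not prevent the variance of an unobservable variable from tending to zero. For such actions, the hypothesis of [1] suffices to construct a UKF that never gains information on the frame.

3. **An obstruction at degree five** (Theorem 3). For rules of degree five, this stronger property forces an algebraic condition on the group, which $SE(3)$ violates. For exact moment matching on $\mathbb R^m\times G$, with $G$ simply connected and errors subject to a tail condition, the algebraic condition is necessary and sufficient.

### 1.1 Earlier Work on SLAM and Navigation

The theory of [1] grew out of invariant EKF-SLAM [4]. Zhang et al. [5] showed that the output of this filter ignores the prior uncertainty on the frame. Theorem 2 gives the counterpart for the UKF and a general group.

The closest later results are those of Song, Zhao and Huang [6] and of Hao, Tian and He [7]. Under their respective hypotheses, an EKF has the correct unobservable subspace if and only if that subspace is state independent. They obtain suitable errors by state-dependent linear maps. These results concern filters linearized by Jacobians.

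Huang, Mourikis and Roumeliotis [8] studied the observability of the regression model of the UKF in SLAM, and restored it by constraining the regression. We adopt their viewpoint but leave the regression unconstrained. UKFs on Lie groups and homogeneous spaces are developed in [9, 10]. To our knowledge, no analogue of the theorem of [1] was available for them.

### 1.2 Organization of the Paper

Section 2 contains the theory and its proofs. Section 3 draws the consequences for navigation and SLAM.

## 2 General Theory

Let a Lie group $G$ of dimension $r\ge1$, with Lie algebra $\mathfrak g$, act smoothly on a $d$-dimensional manifold $\mathcal X$. We consider smooth systems with centred Gaussian noises,
$$x_n=f(x_{n-1},u_n,w_n),\qquad y_n=h(x_n,v_n).$$

**Definition 1.** The system is *invariant* (totally invariant in [1]) if, identically,
$$f(\phi_\alpha(x),u,w)=\phi_\alpha(f(x,u,w)),\qquad h(\phi_\alpha(x),v)=h(x,v).$$
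The action is *regular* if it is free and proper, and $m:=d-r\ge1$.

An *error* is a jointly smooth family of charts $\eta(\cdot,\hat x)$ with values in $\mathbb R^d$ and $\eta(\hat x,\hat x)=0$. The inverse chart is the retraction $\psi_{\hat x}$. The group directions are described by
$$M(\hat x)a=\tfrac{d}{dt}\big|_{t=0}\,\eta(\phi_{\exp ta}(\hat x),\hat x),\qquad a\in\mathfrak g .$$

### 2.1 Gaussian Filters Based on a Nonlinear Error

We write Gaussian filters [11] in regression form [12].

**Definition 2.** A *rule* is a probability law with identity covariance, invariant under permutations and sign changes of the coordinates $s_i$, and either finitely supported or Gaussian. It is *axial* if it is supported on the coordinate axes, and *mixed* otherwise. It has *degree five* if $\mathbb E s_1^4=3$ and $\mathbb E s_1^2s_2^2=1$.

The UKF and the cubature Kalman filter use axial rules, with nodes at $\pm\kappa$ on each axis and possibly at the origin. Gauss–Hermite rules with at least three points per axis have degree five. So does the Gaussian rule, which gives exact moment matching.

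Let $g(\xi,w)$ be a map, $P=LL^T$ the error covariance and $Q$ the noise covariance. Draw $(s,\omega)$ from the rule, evaluate $g$ at $(Ls,Q^{1/2}\omega)$, and set
$$\bar g=\mathbb E g,\qquad \Lambda=\mathbb E[g\,s^T]L^{-1},\qquad \Omega=\operatorname{Cov}(g)-\Lambda P\Lambda^T\succeq0. \tag{1}$$

> **Algorithm 1.** Gaussian filter based on the error $\eta$.
>
> *Propagation*
> 1. Choose a centre $x^\circ$. Apply (1) to $\eta(f(\psi_{\hat x}(\xi),u_n,w),x^\circ)$ to get $(\bar\xi,F_n,\Omega)$.
> 2. Set $\hat x\leftarrow\psi_{x^\circ}(\bar\xi)$ and $P\leftarrow F_nPF_n^T+\Omega$.
>
> *Update*
>
> 3. Apply (1) to $h(\psi_{\hat x}(\xi),v)$ to get $(\bar y,H_n,\Omega)$.
> 4. Set $S=H_nPH_n^T+\Omega$ and $K=PH_n^TS^{-1}$.
> 5. Set $\hat x\leftarrow\psi_{\hat x}(K(y_n-\bar y))$ and $P\leftarrow P-KSK^T$.

Both steps use the same type of rule. We consider two centres:

- The *nominal centre* is $x^\circ=f(\hat x,u_n,0)$.
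- The *mean centre* solves $\bar\xi=0$. We require that it exist for small covariances and tend to the nominal centre as they vanish. For finite rules this follows from the implicit function theorem.

The EKF of [1] uses the nominal centre and replaces (1) by first-order expansions. In all cases, the observability matrix $\hat{\mathcal O}$ from time $n_0$ has block rows $H_{n_0}$ and $H_nF_n\cdots F_{n_0+1}$ for $n>n_0$.

Our statements concern well-defined runs: the evaluation points stay in the charts, second moments are finite, and $P$ and the matrix $\Omega$ of line 3 are positive definite. In the necessity statements for the Gaussian rule, $\psi$ and $\eta$ may instead be extended measurably beyond the charts.

### 2.2 Observability Issues of the Standard UKF

For the UKF, a compatible error is not enough.

**Example 1.** A robot $p$ and a landmark $\ell$ lie on a line, and $G=\mathbb R$ acts by translation. With unit noise variances, let
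$$p_n=\ell_{n-1}+w_n,\qquad \ell_n=\ell_{n-1},\qquad y_n=z_n+z_n^3+v_n,\qquad z=p-\ell .$$
The linear error satisfies the hypothesis of [1]. Run the UKF with the Cholesky factor in the order $(p,\ell)$, and let $t$ be its variance for $\ell$. After propagation the columns of the factor are
$$(1+t)^{-1/2}(1+t,\ t)^T\quad\text{and}\quad(1+t)^{-1/2}(0,\ \sqrt t)^T .$$
By (1), the computed covariance of $\ell$ and $y$ is $\kappa^2t(1-t)/(1+t)^2$. Each update subtracts from $t$ the square of this number divided by $S$, and $S$ is bounded. If initially $0<t<1$, then $t\to0$, although the measurements are independent of $\ell$.

### 2.3 Compatibility Assumptions and the Unobservable Subspace

Fix a subspace $\mathcal C\subset\mathbb R^d$. The following assumptions are understood for every $\hat x$, and for all $x,x'$ in the chart at $\hat x$. The first is that of [1].

**Assumption 1.** $\operatorname{Im}M(\hat x)=\mathcal C$.

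**Assumption 2.** $x$ is in the orbit of $\hat x$ if and only if $\eta(x,\hat x)\in\mathcal C$.

**Assumption 3.** $x'$ is in the orbit of $x$ if and only if $\eta(x',\hat x)-\eta(x,\hat x)\in\mathcal C$.

A square root $L$ is *adapted* if some of its columns form a basis of $\mathcal C$. An example is the *adapted Cholesky factor*: the lower triangular factor in a fixed basis whose last vectors span $\mathcal C$. Splitting the variables in this way is a known device for conditionally linear models [13].

**Theorem 1.** *For every invariant system,*
$$H_n\mathcal C=0,\qquad F_n\mathcal C\subset\mathcal C,\qquad\text{and hence}\qquad \mathcal C\subset\operatorname{Ker}\hat{\mathcal O},$$
*in each of the following cases:*

1. *the EKF, under Assumption 1 (this is the theorem of [1]);*
2. *an axial rule with an adapted root and the nominal centre, under Assumption 2;*
3. *any rule with an adapted root and either centre, under Assumption 3.*

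*Conversely, let the action be regular, the action and the charts analytic, and $\dim\mathcal C=r$. Let the filter use the adapted Cholesky factor, and suppose $\mathcal C\subset\operatorname{Ker}\hat{\mathcal O}$ for all invariant systems, initial conditions and data. Then, in a neighbourhood of each $\hat x$, Assumption 2 holds if the rule is axial with nominal centre, and Assumption 3 holds if the rule is mixed.*

The converse uses a family of test systems, which will serve again in Section 2.5.

**Test systems.** Let the action be regular and fix $\hat x$. Put $M=M(\hat x)$, choose a complement $\mathcal Z\simeq\mathbb R^m$ of $\operatorname{Im}M$, and write $\xi=z+Me$ with $z\in\mathcal Z$ and $e\in\mathfrak g$. A free proper action defines a principal bundle [14]. Hence $(\alpha,z)\mapsto\phi_\alpha(\psi_{\hat x}(z))$ is a diffeomorphism from $G\times B$ onto an invariant open set, for a small ball $B\subset\mathcal Z$.

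Let $\beta$ be the $z$-component of its inverse. The level sets of $\beta$ are orbits. In the chart at $\hat x$ we have $\beta(z)=z$ and $\beta(\xi)=z+O(|\xi|^2)$. Any smooth function $q$ of $\beta$, cut off inside $B$, gives a bounded invariant function on $\mathcal X$, and so an invariant observation $q(x)+v$.

For such a $q$ with $q(\hat x)=0$, and for $b\in\mathfrak g$ and $\lambda\in\mathbb R$, define the noise-free invariant dynamics
$$f_\lambda\big(\phi_\alpha(\psi_{\hat x}(z))\big)=\phi_{\alpha\exp(\lambda q(z)b)}(\psi_{\hat x}(z)), \tag{2}$$
extended by the identity. It fixes $\hat x$. It is the flow of $qY$, where $Y$ is the invariant vector field that generates $\alpha\mapsto\alpha\exp(tb)$. In the chart, $Y(0)=Mb$ and $D\beta\,Y=0$.

*Proof of Theorem 1.* **Sufficiency.** Case 1 is proved in [1]. For the other cases, let $c\in\mathcal C$ be the $j$-th column of $L$. The rule is invariant under $s_j\mapsto-s_j$, so with $w=Q^{1/2}\omega$,
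$$\Lambda c=\mathbb E[s_jg]=\tfrac12\,\mathbb E\big[s_j\big(g(Ls,w)-g(Ls-2s_jc,w)\big)\big]. \tag{3}$$

In case 3, the states $\psi_{\hat x}(Ls)$ and $\psi_{\hat x}(Ls-2s_jc)$ lie in one orbit. They give the same observation. Their images under $f$ also lie in one orbit, so the propagated errors differ by an element of $\mathcal C$. Thus $H_nc=0$ and $F_nc\in\mathcal C$.

In case 2, only nodes on the $j$-th axis contribute to (3). There $w=0$, and both states lie in the orbit of $\hat x$. Their images lie in the orbit of $x^\circ$, and the same conclusion follows.

These columns span $\mathcal C$, and induction on $n$ gives the kernel inclusion.

**Necessity.** Fix $\hat x$ and take $P=\epsilon^2L_0L_0^T$, with $L_0$ lower triangular with positive diagonal. For the observation $\beta+v$, the matrix $H$ tends to $D\beta(0)$ as $\epsilon\to0$. So $\mathcal C\subset\operatorname{Im}M$, with equality by dimension.

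Let $\mathcal Z$ be spanned by the first $m$ basis vectors, and put $j=m+1$. Near $\hat x$, Assumption 2 means that $\beta$ vanishes on $\mathcal C$. Assumption 3 means that $\partial_c\beta=0$ for all $c\in\mathcal C$.

*Mixed rules.* Suppose $\partial_c\beta_i\not\equiv0$ for some $i$ and some $c\in\mathcal C$. We may assume $c_j>0$. By analyticity, $\partial_c\beta_i$ has a lowest nonzero Taylor term. Take $q=\beta_i$ if its degree is even, and $q=\beta_i^2$ otherwise. Then $\partial_cq=p+O(|\xi|^{k+1})$, with $p\ne0$ homogeneous of even degree $k$.

Choose $\xi$ with $\xi_1>0$ and $p(\xi)\ne0$. Let $L_0$ have first column $\xi$ and $j$-th column $tc$, with $t>0$. For the observation $q+v$, formula (3) gives
$$Hc=\epsilon^k\,\mathbb E\Big[s_j^2\int_0^1p(L_0s-2\tau ts_jc)\,d\tau\Big]+O(\epsilon^{k+1}).$$
Gaussian tails are negligible here because $q$ is bounded. When all columns of $L_0$ but the first tend to zero, the expectation tends to $p(\xi)\,\mathbb E[s_1^ks_j^2]$. This is nonzero, since $k$ is even and the rule is mixed. Hence $Hc\neq0$ for some $P$, a contradiction.

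*Axial rules.* Suppose $\beta|_{\mathcal C}\not\equiv0$, and let $p:\mathcal C\to\mathbb R^m$ be its lowest nonzero Taylor term, of degree $k$. Choose $i$ and $c\in\mathcal C$ with $c_j>0$ and $p_i(c)\neq0$, and let $c$ be the $j$-th column of $L_0$. Use (2) with $q=\beta_i$ and $Mb=c$.

By $D\beta\,Y=0$ and Euler's identity, the $z$-component of $Y(\tau c)$ is $-k\tau^{k-1}p(c)+O(\tau^k)$. Moreover,
$$\partial_\lambda|_{0}\,F(\epsilon c)=\mathbb E[s_j\,(qY)(\epsilon s_jc)].$$
The $z$-component of this vector is therefore
$$-k\,\epsilon^{2k-1}\,\mathbb E[s_j^{2k}]\,p_i(c)\,p(c)+O(\epsilon^{2k}).$$
So $Fc\notin\mathcal C$ for small $\epsilon$ and small $\lambda\ne0$.

Now observe $\beta+v$ with a large noise covariance, and let the first measurement equal its prediction. That update fixes $\hat x$ and changes $P$ as little as we wish, so $F_1c\notin\mathcal C$. The next matrix $H_1$ vanishes on $\mathcal C$ by hypothesis. It has rank $m$ because it is close to $D\beta(0)$. Thus $H_1F_1c\neq0$, a contradiction. ∎

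### 2.4 Consequences in Terms of Information

Proposition 2 of [1] bounds the information along vectors transported by the matrices $F_n$. These vectors may shrink inside $\mathcal C$, and the bound then says little about the frame.

**Example 2.** Let $x=(z,\gamma)\in\mathbb R^2$, with $G=\mathbb R$ translating $\gamma$. Take $z_n=w_n$, $\gamma_n=\gamma_{n-1}$ and $y_n=z_n+v_n$, with unit noise variances. The error
$$\eta=\big(z-\hat z,\ e^{\hat z^2}(\gamma-\hat\gamma)\big)$$
satisfies Assumptions 1–3. The EKF gives $\hat z=0$ after propagation and $\hat z=y_n/2$ after update, so $F_{n+1}=\operatorname{diag}(0,e^{-y_n^2/4})$. Its predicted variance for the unobservable $\gamma$ is multiplied by $e^{-y_n^2/2}$ at each step. This variance almost surely tends to zero exponentially fast.

We therefore consider the information on the group element itself,
$$\mathcal I=M(\hat x)^TP^{-1}M(\hat x).$$

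**Definition 3.** A filter is *frame consistent* if neither propagation nor update increases $\mathcal I$, that is, $\mathcal I^+\preceq\mathcal I$, for all invariant systems, estimates, covariances and data. It is *exact* if $M$ is constant and, in the same generality, $H_nM=0$ and $F_nM=M$.

**Proposition 1.** *For a regular action, an exact filter is frame consistent. Its covariance satisfies $P\succeq M\mathcal I_0^{-1}M^T$ at all times, where $\mathcal I_0$ is the initial value of $\mathcal I$.*

*Proof.* An update adds $H_n^T\Omega^{-1}H_n$ to $P^{-1}$, which leaves $\mathcal I$ unchanged. For $N\succ0$, Schur complements show that $M^TP^{-1}M\preceq N$ is equivalent to $P\succeq MN^{-1}M^T$. Propagation preserves the latter inequality, because $F_nM=M$ and $\Omega\succeq0$. ∎

**Theorem 2.** *Let the action be regular.*

(a) *If some error satisfies Assumption 1, then there is an error that satisfies Assumption 3, has constant $M$, and satisfies*
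$$\psi_{\hat x}(Ma)=\phi_{\exp a}(\hat x). \tag{4}$$
*Here the set of $a$ for which $Ma$ lies in the chart domain is independent of $\hat x$.*

(b) *Take any error with constant $M$ satisfying (4) in this sense, and put $\mathcal C=\operatorname{Im}M$. The filter with an axial rule, the adapted Cholesky factor and the nominal centre is exact. Moreover, adding $M\Sigma M^T$ to the initial covariance, with $\Sigma\succeq0$, changes no estimate and adds exactly $M\Sigma M^T$ to every later covariance.*

*Proof.* (a) Let $\psi$ be the given retraction and $\mathcal Z$ a complement of $\mathcal C$. Define
$$\tilde\psi_{\hat x}(z,a)=\phi_{\exp a}(\psi_{\hat x}(z)),$$
for small $z\in\mathcal Z$ and for $a$ in a fixed ball on which $\exp$ is a diffeomorphism. By Assumption 1, $z\mapsto\psi_{\hat x}(z)$ is transverse to the orbit of $\hat x$. As in the construction of the test systems, $\tilde\psi_{\hat x}$ is then the inverse of a chart in which the orbits are the level sets of $z$. This is Assumption 3, with subspace $\{0\}\times\mathfrak g$. Setting $z=0$ gives (4), with $Ma=(0,a)$.

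(b) Let $c_1,\dots,c_r$ be the last columns of $L$. By (4) and invariance, the propagation map sends each node $\tau c_i$ to $\tau c_i$, and the observation map sends it to $h(\hat x,0)$. Hence $F_nc_i=c_i$ and $H_nc_i=0$.

Adding $M\Sigma M^T$ to $P$ leaves the first $m$ columns of $L$ unchanged and adds $M\Sigma M^T$ to $\sum c_ic_i^T$. In the propagation, the nodes $\tau c_i$ contribute zero to the mean and $\sum c_ic_i^T$ to the second moment. In the update, $\bar y$, $S$ and $PH_n^T$ do not depend on the $c_i$. Both steps therefore return the same estimate, with the covariance shifted by $M\Sigma M^T$. ∎

The sufficiency part of Theorem 1 and the identities of Theorem 2(b) do not use the positivity of the weights. They also apply to a UKF with a negative central weight, as does Proposition 1 whenever $\Omega\succeq0$.

### 2.5 Rules of Degree Five

With the error of Theorem 2(a) and an adapted root, more accurate rules also preserve $\mathcal C$. Whether they can be frame consistent depends on the group.

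**Definition 4.** An *admissible product* on $\mathfrak g$ is a bilinear map $*$ such that, for all $a,b,e\in\mathfrak g$,
$$a*b-b*a=[a,b],\qquad a*(b*e)=b*(a*e),\qquad (a*b)*e=0. \tag{5}$$

These products are a special case of the LR-structures of Burde, Dekimpe and Deschamps [15]. Since $[a,b]*e=0$, they can exist only if $[\mathfrak g,\mathfrak g]$ is abelian.

For the Gaussian rule we need a *tail condition* on the error: for the test dynamics (2), the map $\xi\mapsto\eta(f_\lambda(\psi_{\hat x}(\xi)),x^\circ)$ grows at most exponentially, uniformly for $x^\circ$ near $\hat x$. Every bounded $\eta$ satisfies it. Finite rules need no such condition.

**Theorem 3.** *Let the action be regular.*

(a) *Consider a filter with a rule of degree five, any square root, either centre and any error, subject to the tail condition if the rule is Gaussian. If the filter is frame consistent, then $\mathfrak g$ has an admissible product.*

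(b) *Suppose $\mathfrak g$ has an admissible product. Let $\mathcal X=\mathbb R^m\times G$, with $G$ connected, simply connected and acting by left multiplication. Then the global error (11) below satisfies the tail condition, and makes the filter with Gaussian rule and mean centre exact.*

We start with two lemmas. We write $[g]_k$ for the homogeneous Taylor term of degree $k$ of $g$ at $0$.

**Lemma 1.** *Let the rule have degree five. Let $g(\xi)$ be smooth near $0$, and of at most exponential growth if the rule is Gaussian. For $P=\epsilon^2P_0$, $\zeta\sim\mathcal N(0,P_0)$ and any square root,*
$$\begin{aligned}
\bar g&=g(0)+\epsilon^2\,\mathbb E[g]_2(\zeta)+O(\epsilon^3),\\
\Lambda c&=\partial_cg(0)+\epsilon^2\,\mathbb E[\partial_cg]_2(\zeta)+O(\epsilon^3),\\
\Omega&=\epsilon^4\operatorname{Cov}[g]_2(\zeta)+O(\epsilon^5).
\end{aligned}$$

*Proof.* Replacing $g$ by its cubic Taylor polynomial changes $g(Ls)$ by $O(\epsilon^4)$ in mean-square norm. The first two formulas then involve moments of order at most four, which are Gaussian. For a Gaussian law, integration by parts gives $\Lambda c=\mathbb E\,\partial_cg$. Finally, $\Omega$ is the covariance of $g(Ls)-\bar g-\Lambda Ls$. This residual is the centred quadratic term plus $O(\epsilon^3)$. ∎

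**Lemma 2.** *Let $d\geq 2$ and $c\neq0$. Let $W:\mathbb R^d\to\mathbb R^d$ be homogeneous quadratic, with values in a proper subspace. If $c^TP_0^{-1}\mathbb EW(\zeta)=0$ for all $P_0\succ0$, where $\zeta\sim\mathcal N(0,P_0)$, then $W=0$.*

*Proof.* Take $\xi\notin\mathbb Rc$ and a linear form $\ell$ with $\ell(\xi)=0\neq\ell(c)$. Complete $\xi$ to a basis $\xi,e_3,\dots,e_d$ of $\operatorname{Ker}\ell$, and put
$$P_0=\xi\xi^T+t\Big(cc^T+\sum e_ie_i^T\Big).$$
Then $c^TP_0^{-1}=\ell/(t\,\ell(c))$ and $\mathbb EW(\zeta)=W(\xi)+O(t)$. Letting $t\to0$ gives $\ell(W(\xi))=0$. Such forms are dense among those vanishing at $\xi$, so $W(\xi)\in\mathbb R\xi$. Hence $W(\xi)=0$ whenever $\xi$ also lies outside the proper subspace, and $W=0$ by density. ∎

*Proof of Theorem 3(a).* We work in the chart at one point $\hat x$, with the notation of the test systems and $\mathcal C=\operatorname{Im}M$. Let $X_a$ be the vector field generating $\phi_{\exp ta}$. Put $c=Ma$, $A_a=DX_a(0)$ and $V=DY(0)$. The bracket relation of the action and the invariance of $Y$ read
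$$X_{[a,b]}=DX_a\,X_b-DX_b\,X_a,\qquad DY\,X_a=DX_a\,Y. \tag{6}$$

**Step 1: the update straightens the orbits to third order.** Observe $q+v$, and let the measurement equal its prediction. The estimate does not move, and $\mathcal I$ increases by $M^TH^T\Omega^{-1}HM$. Thus $HM=0$, and Lemma 1 gives $[\partial_cq]_2=0$.

For $q=\beta_i$ this is $[\partial_c\beta_i]_2=0$. For $q=\beta_i^2$ it is $z_i[\partial_c\beta_i]_1=0$. Therefore
$$\partial_c\beta=O(|\xi|^3),\qquad \beta=z+O(|\xi|^4).$$
Since $D\beta\,X_a=D\beta\,Y=0$, the Taylor polynomials of degree two of $X_a$ and $Y$ take values in $\mathcal C$. We can thus define a product by
$$M(a*e)=A_aMe .$$
Write $\rho_ba=a*b$. At $\xi=0$, the relations (6) give
$$[a,b]=a*b-b*a,\qquad VMa=A_aMb=M\rho_ba .$$

**Step 2: the change of information in a propagation.** Let $\Phi$ be the map (2) in the chart. As $q$ is constant along $Y$,
$$\Phi=\xi+\lambda qY+\tfrac12\lambda^2q^2\,DY\,Y+q^3\cdot(\text{a smooth map}).$$
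Let $(\bar\xi,F,\Omega)$ be its regression for $P=\epsilon^2P_0$. We claim that
$$a^T\mathcal I^+a=\tilde X_a(\bar\xi)^T(FPF^T+\Omega)^{-1}\tilde X_a(\bar\xi)+O(\epsilon),$$
where $\tilde X_a$ is smooth, is independent of the test system, and satisfies $\tilde X_a(0)=c$.

For the nominal centre, take $\tilde X_a(\xi)=M(\psi_{\hat x}(\xi))a$. For the mean centre $x^\circ=\psi_{\hat x}(\delta)$, the change of chart is the identity when $\delta=0$. It therefore has the form
$$\xi\mapsto T_\delta(\xi-\delta)+O(|\delta|\,|\xi-\delta|^2),$$
with an invertible matrix $T_\delta$. The zero-mean condition gives $\delta=\bar\xi+O(\epsilon^4)$. The new covariance is $T_\delta(FPF^T+\Omega+O(\epsilon^5))T_\delta^T$, and $M(x^\circ)a=T_\delta X_a(\delta)$. So the claim holds with $\tilde X_a=X_a$.

Now put
$$\tilde A_a=D\tilde X_a(0),\qquad W_\lambda=[\partial_c\Phi-\tilde A_a\Phi]_2,\qquad \nu_\lambda=c^TP_0^{-1}D\Phi(0)^{-1}.$$
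Since $\partial_c\Phi(0)=c$, Lemma 1 gives
$$\tilde X_a(\bar\xi)=Fc-\epsilon^2\,\mathbb EW_\lambda(\zeta)+O(\epsilon^3).$$
Expand the inverse in the claim around $(FPF^T)^{-1}$. The leading term is $c^TP^{-1}c=a^T\mathcal Ia$. The cross term and the term in $\Omega$ have finite limits, and the others tend to zero. Frame consistency thus gives
$$\lim_{\epsilon\to0}a^T(\mathcal I-\mathcal I^+)a=2\nu_\lambda\,\mathbb EW_\lambda(\zeta)+\operatorname{Var}\big(\nu_\lambda[\Phi]_2(\zeta)\big)\ \ge0. \tag{7}$$
Because $\partial_cq=O(|\xi|^3)$, we have $W_\lambda=\lambda W'+\lambda^2W''$, where
$$W'=\big[q\,(\partial_cY-\tilde A_aY)\big]_2,\qquad W''=\tfrac12\big[q^2\big(\partial_c(DY\,Y)-\tilde A_a\,DY\,Y\big)\big]_2 .$$

**Step 3: first order in $\lambda$.** The variance in (7) is $O(\lambda^2)$, and $\lambda$ may have either sign. Hence $c^TP_0^{-1}\mathbb EW'(\zeta)=0$ for all $P_0$.

For $q=\beta_1^2$, the map $W'=z_1^2(A_a-\tilde A_a)Mb$ takes values in a line. By Lemma 2, $\tilde A_a=A_a$ on $\mathcal C$.

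For $q=\beta_1$, it follows that $W'=z_1[\partial_cY-A_aY]_1$, which takes values in $\mathcal C$. By Lemma 2 again, $W'=0$, that is,
$$D^2Y(0)(c,\xi)=A_aV\xi\quad\text{for all }\xi. \tag{8}$$
Differentiate the second relation of (6) at $0$ along $Me$, and use (8). We obtain
$$D^2X_a(0)(Me,Mb)=VA_aMe=M\big((a*e)*b\big).$$
The left side is symmetric in $e$ and $b$. Differentiating the first relation of (6) along $Me$ then gives
$$[a,b]*e=(a*b)*e+a*(b*e)-(b*a)*e-b*(a*e).$$
Together these prove
$$(a*e)*b=(a*b)*e,\qquad a*(b*e)=b*(a*e). \tag{9}$$

**Step 4: second order in $\lambda$.** Keep $q=\beta_1$. By (8),
$$W''=\tfrac12z_1^2V^2c=\tfrac12z_1^2M\rho_b^2a,\qquad [\Phi]_2=\lambda z_1V\xi+O(\lambda^2).$$
Take $\zeta=z+Me$ with independent $z\sim\mathcal N(0,\sigma^2I)$ and $e\sim\mathcal N(0,\Sigma)$. For a linear form $\ell$ on $\mathfrak g$, seen as a row vector, choose $a=\Sigma\ell^T$. Then $\nu_0(z+Me)=\ell(e)$. The coefficient of $\lambda^2$ in (7) is
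$$\sigma^2\big(\ell\rho_b^2\Sigma\ell^T+\ell\rho_b\Sigma\rho_b^T\ell^T\big)+O(\sigma^4),$$
and it must be nonnegative. Divide by $\sigma^2$, let $\sigma\to0$, and let $\Sigma$ tend to a matrix of rank one. This gives
$$\ell(\rho_b^2e)\,\ell(e)+\ell(\rho_be)^2\ge0\qquad\text{for all }b,e\in\mathfrak g\text{ and all }\ell. \tag{10}$$

**Step 5: conclusion.** If $\mathfrak g$ is abelian, the zero product is admissible. Otherwise, let $\mathfrak n$ be the span of all products. By (9), the product is commutative on $\mathfrak n$. This is the following computation from [15, Proposition 2.1], with $*$ omitted:
$$(ab)(a'b')=(a(a'b'))b=(a'(ab'))b=(a'b)(ab')=a((a'b)b')=a((a'b')b)=(a'b')(ab).$$
Hence $\mathfrak n\ne\mathfrak g$, and some linear form $\ell_0\neq0$ vanishes on $\mathfrak n$.

Replace $\ell$ by $\ell+t\ell_0$ in (10). The left side is affine in $t$, so its slope $\ell(\rho_b^2e)\,\ell_0(e)$ vanishes for all $\ell$ and $e$. Thus $\rho_b^2=0$ for every $b$. The maps $\rho_b$ commute by (9), so polarization gives $\rho_e\rho_b=0$. This is the last identity of (5). ∎

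*Proof of Theorem 3(b).* We use the classical passage from a left-symmetric product to an affine action (see [16]). By (5), the matrices
$$\begin{pmatrix}a*(\cdot)&a\\0&0\end{pmatrix},\qquad a\in\mathfrak g,$$
form a representation of $\mathfrak g$. It integrates to an affine action of $G$ on the vector space $\mathfrak g$, with generators
$$X_a(\gamma)=a+a*\gamma=(I+\rho_\gamma)a.$$
Every product $\rho_\gamma\rho_{\gamma'}$ vanishes, so $I+\rho_\gamma$ has inverse $I-\rho_\gamma$. All orbits are therefore open, and the action is transitive. The map $\alpha\mapsto\gamma=\alpha\cdot0$ is a covering of a vector space, hence a diffeomorphism.

In the global coordinates $x=(z,\gamma)$, define
$$\eta(x,\hat x)=\big(z-\hat z,\ (I-\rho_{\hat\gamma})(\gamma-\hat\gamma)\big). \tag{11}$$
Then $Ma=(0,a)$ and Assumption 3 holds. Gaussian regression does not depend on the square root, so $H_nM=0$ by Theorem 1.

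Let $(z',\gamma')=f((z,\gamma),u,w)$. By invariance, $z'$ does not depend on $\gamma$, and $\partial_\gamma\gamma'\,(I+\rho_\gamma)=I+\rho_{\gamma'}$. Hence
$$\partial_\gamma\gamma'=I+\rho_{\gamma'}-\rho_\gamma .$$
As (11) is affine in $x$, we have $\mathbb E\gamma=\hat\gamma$, and the mean centre has $\gamma^\circ=\mathbb E\gamma'$. The derivative above is integrable, so Gaussian integration by parts gives
$$F_nMa=\big(0,\ (I-\rho_{\gamma^\circ})(I+\rho_{\gamma^\circ}-\rho_{\hat\gamma})(I+\rho_{\hat\gamma})a\big)=(0,a).$$
The filter is exact.

It remains to check the tail condition. The element of $G$ sending $0$ to $\gamma$ has linear part $\exp(\gamma*(\cdot))$. Indeed, both equal $I$ at $\gamma=0$, and by (5) they satisfy the same linear differential equation along each $X_a$. The test dynamics are right multiplications, so they read $\gamma\mapsto\gamma+\exp(\gamma*(\cdot))\,\delta(z)$ with $\delta$ bounded. This grows at most exponentially. ∎

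## 3 Application to Navigation and SLAM

The navigation state of [1] consists of an orientation $R$, positions $p_1,\dots,p_l$, velocities and biases. It forms a Lie group, and a change of global frame is left multiplication by an element of a closed subgroup $G$. The retraction recommended in [1] is $\psi_{\hat x}(\xi)=\exp(\xi)\hat x$.

**Proposition 2.** *Let $G$ be a closed subgroup of a Lie group $\mathcal X$, acting by left multiplication. The exponential retraction satisfies (4), with $M$ the inclusion of $\mathfrak g$. It satisfies Assumption 3 near $\hat x$ if and only if $\mathfrak g$ is an ideal of the Lie algebra of $\mathcal X$.*

*Proof.* Identity (4) is immediate. For $c\in\mathfrak g$, the vector $\partial_c\psi_{\hat x}(\xi)$, translated on the right to the identity, equals
$$\sum_{k\ge0}\frac{\operatorname{ad}_\xi^kc}{(k+1)!}.$$
Locally, Assumption 3 says that this vector lies in $\mathfrak g$. That holds if $\mathfrak g$ is an ideal. Conversely, the term of degree one in $\xi$ forces $[\xi,c]\in\mathfrak g$. ∎

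In SLAM, $\mathfrak g$ is not an ideal, because the bracket of a global rotation with the displacement of one landmark moves only that landmark. By Theorem 1, a mixed rule with the exponential retraction and the adapted Cholesky factor then loses the kernel property for some invariant observation. The retraction of Theorem 2(a) restores it.

### 3.1 Choice of the Square Root

For the UKF the exponential can be kept. By Theorem 2(b), the filter with nominal centre is exact once the Cholesky factor is computed in the ordered coordinates
$$(\xi_{p_2}-\xi_{p_1},\ \dots,\ \xi_{p_l}-\xi_{p_1},\ \xi_{\rm velocities},\ \xi_{\rm biases}\ ;\ \xi_R,\ \xi_{p_1}).$$
When gravity makes roll and pitch observable, the two horizontal components of $\xi_R$ go before the semicolon. The ordering matters even for the usual SLAM observation.

**Example 3.** In planar SLAM, let $h=R^T(p_2-p_1)+v$. Let $\theta$ be the heading error, $\delta=\xi_{p_2}-\xi_{p_1}$, and $J$ the rotation by $\pi/2$. The exponential retraction gives
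$$h(\psi_{\hat x}(\xi),0)=h(\hat x,0)+\hat R^T\Big(\frac{\sin\theta}{\theta}I-\frac{1-\cos\theta}{\theta}J\Big)\delta .$$
Take the Cholesky factor with $\theta$ first, and let $\sigma^2$ be the variance of $\theta$. All columns but the first lie in $\{\theta=0\}$, where this map is affine. The first column has $\theta=\sigma$ and $\delta=\operatorname{Cov}(\delta,\theta)/\sigma$. For the direction $c$ of a global rotation, (1) therefore gives
$$Hc=\Big(\frac{\sin\kappa\sigma}{\kappa\sigma}-1\Big)\frac{\hat R^T\operatorname{Cov}(\delta,\theta)}{\sigma^2}.$$
This UKF gains information on the global heading whenever $\delta$ and $\theta$ are correlated.

### 3.2 Moment Matching in Two and Three Dimensions

On $\mathfrak{se}(2)$, the product
$$(\theta,p)*(\theta',p')=(0,\theta Jp')$$
satisfies (5). Let $(\theta,p)$ be the robot pose, with the heading unwrapped to $\mathbb R$. Let $z$ list the landmarks in the robot frame. Then (11) becomes
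$$\eta=\big(z-\hat z,\ \theta-\hat\theta,\ p-\hat p-(\theta-\hat\theta)J\hat p\big).$$
This error combines robocentric landmarks [17] with a linear correction of the pose error, of the kind used in [6, 7]. By Theorem 3(b), mean-centred moment matching with this error never gains information on the frame.

The group of yaw rotations and 3D translations, which arises in visual-inertial odometry, also has an admissible product. It suffices to replace $J$ by the cross product with the vertical axis.

In contrast, the derived algebra of $\mathfrak{se}(3)$ contains $\mathfrak{so}(3)$ and is not abelian. By Theorem 3(a), on the state space of 3D SLAM no error makes Algorithm 1 frame consistent with a finite rule of degree five. The same holds for exact moment matching under the tail condition. For every such choice, some invariant system increases $\mathcal I$, whereas the UKF of Section 3.1 is exact for all invariant systems.

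## 4 Conclusion

The preservation of unobservable directions extends from the EKF to Gaussian filters with fully symmetric rules, provided the error and the square root suit the rule. For regular actions with a compatible error, a UKF can also be made to gain no information on the frame. At degree five this is possible only for groups with an admissible product.

As in [1], these guarantees concern the information structure of the filter, and they do not assert that its covariance equals the true error covariance. The impossibility results concern a single error serving all invariant systems, so a particular motion model may behave better. The construction in Theorem 3(b) is limited to product state spaces with a simply connected group.
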